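# ALLOCATING LARGE AND SMALL ITEMS AMONG CONCAVE UTILITIES: AN EXACT INTEGRALITY GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider allocating items to bidders with utilities $f_i(\sum_j a_{ij}x_{ij})$, where each $f_i$ is nonnegative, concave, and nondecreasing. Inequalities derived from a single utility, such as the lifted submodular inequalities of Ahmed and Atamtürk, can at best replace each utility constraint by its convex hull. The resulting formulation is the configuration LP. Even for budget-additive utilities, published bounds place its integrality gap only between $3/4+c$, for a small constant $c$, and $2\sqrt2-2\approx 0.828$.

We show that the gap is exactly $2\sqrt2-2$ on *two-grade* instances with arbitrary concave utilities. In these instances the items form a large and a small class, each bidder has one nonzero value per class, and his large value is a multiple of his small value. For piecewise linear utilities, a randomized polynomial-time algorithm attains this ratio. The same constant is exact in the limit when the small items have arbitrary but vanishing values, provided that the large items either have one nonzero value per bidder or are in growing supply. The gap for unrestricted instances remains open.

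*Keywords:* Combinatorial auctions, submodular utility, budgeted allocation, configuration LP, integrality gap.

## 1. INTRODUCTION

Let $N$ be a finite set of items and $M$ a finite set of bidders. Bidder $i$ has a value vector $a_i\in\mathbb R_+^N$ and the utility

$$h_i(T)=f_i\Big(\sum_{j\in T}a_{ij}\Big),\qquad T\subseteq N,$$

where $f_i:\mathbb R_+\to\mathbb R_+$ is continuous, concave, and nondecreasing. Item $j$ may be given to at most $u_j$ bidders, where $u_j$ is a positive integer; in the usual auction $u_j=1$. The welfare maximization problem is

$$z^*=\max\Big\{\sum_{i\in M}f_i(a_ix_i):\ \sum_{i\in M}x_{ij}\le u_j\ (j\in N),\ x\in\{0,1\}^{M\times N}\Big\}.\tag{1}$$

Ahmed and Atamtürk [2] approach problems of this kind through valid inequalities for the sets

$$F_i=\big\{(x,w)\in\{0,1\}^N\times\mathbb R:\ w\le f_i(a_ix)\big\}.$$

The strongest relaxation that such inequalities can produce is the *convex hull formulation*

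$$z_H=\max\Big\{\sum_{i\in M}w_i:\ (x_i,w_i)\in\operatorname{conv}(F_i)\ (i\in M),\ \sum_{i\in M}x_{ij}\le u_j\ (j\in N)\Big\}.\tag{2}$$

Its *integrality gap* on a class of instances is the infimum of $z^*/z_H$ over the class. This number is the limit of what the polyhedral study of a single utility can achieve for (1). Three lines of earlier work bear on it.

**Formulations for a single utility.** The submodular inequalities of Nemhauser and Wolsey [11] give a linear 0-1 formulation of $F_i$. They are strengthened by lifting in [2]. Further lifted inequalities for this set and its variants are given by Yu and Ahmed [16], Shi et al. [13], and Li et al. [10]. These studies assess strength through facet conditions and computation.

**Budgeted allocation.** With $f_i(z)=\min\{z,B_i\}$, problem (1) is maximum budgeted allocation and (2) is its configuration LP. Chakrabarty and Goel [4] and Srinivasan [15] obtain the ratio $3/4$, which is the gap of the weaker assignment LP. Exceeding $15/16$ is $\mathcal{NP}$-hard [4]. Kalaitzis et al. [8] show that the gap of (2) is at most $2\sqrt2-2$, and that it is at least $3/4+c$ in two special cases, for some small $c>0$. Kalaitzis [7] extends the latter bound to all budgeted instances.

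**General concave utilities.** Feige and Vondrák [5] round (2) with a ratio slightly above $1-1/e$ for all monotone submodular utilities. For the utilities in (1), Kell and Sun [9] give a ratio governed by a local curvature parameter. It equals $3/4$ for budgets.

In this paper we determine the gap when the items are partitioned, in the same way for all bidders, into a set $L$ of *large* items and a set $S$ of *small* items. An instance has *uniform large values* if, for some numbers $\ell_i>0$,

$$a_{ij}\in\{0,\ell_i\}\qquad(i\in M,\ j\in L).$$

It is *two-grade* if, in addition, $a_{ij}\in\{0,s_i\}$ for $j\in S$, where $s_i>0$ and $\ell_i/s_i$ is an integer. The utility, the two values, and the acceptable items may all vary from bidder to bidder. The $3/4$ example and the hardness instances of [4] are two-grade, and so are the gap instances of [8].

We prove that the gap of (2) on two-grade instances is exactly $2\sqrt2-2$. Thus the example of [8] is the worst one in this class, even when all concave utilities are allowed. We obtain the same constant, up to explicit error terms, in two wider settings with arbitrary values on the small items: uniform large values, and arbitrary large values in large supply. We do not determine the gap for unrestricted instances.

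The outline of our rounding comes from [8]: assign the large items by a negatively correlated matching, and then distribute the small ones. Sharing an item among random requests goes back to the contention resolution of [5]. The exact constant comes from two further steps. First, the expected excess demand for an item is at most $3-2\sqrt2$ times the sum of the bidders' *peak* demands. Second, because each utility is a concave function of one linear form, all peak demands of a bidder can be made to occur simultaneously.

Section 2 establishes this structure for a single bidder. Section 3 proves the bound on excess demand, and Section 4 derives the rounding theorems. Section 5 shows that they are tight and compares (2) with the submodular formulation.

## 2. PRELIMINARIES

Throughout, let

$$\delta=3-2\sqrt2=0.1715\ldots,\qquad \alpha=1-\delta=2\sqrt2-2.$$

We write $t^+=\max\{t,0\}$ and, for $y\in\mathbb R^S$, $a_iy=\sum_{j\in S}a_{ij}y_j$. An assignment with entries in $[0,1]$ is *feasible* if it respects the supplies $u_j$.

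**2.1. Rounding the small items.** Let $\beta_i=\max_{j\in S}a_{ij}$, with $\beta_i=0$ if $S$ is empty. The instance has *granularity* $\varepsilon\in[0,1]$ if

$$(1-t)f_i(z)+tf_i(z+\beta_i)\ge(1-\varepsilon)f_i(z+t\beta_i)\qquad(i\in M,\ z\ge0,\ 0\le t\le1).\tag{3}$$

This is essentially the local curvature of [9], applied to the small items only. For $f_i(z)=\min\{z,B_i\}$, condition (3) holds if $\beta_i\le4\varepsilon B_i$. For $f_i(z)=1-e^{-z/\lambda_i}$, it holds if $\beta_i\le2\varepsilon\lambda_i$.

In a two-grade instance, every set has a value in $s_i\mathbb Z$. We may therefore replace $f_i$ by its linear interpolation between consecutive multiples of $s_i$ without changing $F_i$, $z^*$, or $z_H$. *For two-grade instances we assume that this has been done.*

The next proposition is the rounding of Shmoys and Tardos [14], in the form that we need.

**Proposition 1.** *Let $A_i\ge0$ for $i\in M$, and let $y\in[0,1]^{M\times S}$ be feasible. One can sample in polynomial time a feasible $X\in\{0,1\}^{M\times S}$ such that*

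$$\mathbb E f_i(A_i+a_iX_i)\ge(1-\varepsilon)f_i(A_i+a_iy_i)\qquad(i\in M).$$

*If the instance is two-grade and $A_i\in s_i\mathbb Z$ for all $i$, the factor $1-\varepsilon$ can be omitted.*

*Proof.* For bidder $i$, order the small items by their values $b_1\ge\dots\ge b_n$, and put $b_{n+1}=0$. Let $P_t(v)$ be the sum of the first $t$ coordinates of $v$ in this order. Impose $0\le X\le1$, the supply constraints, and

$$\lfloor P_t(y_i)\rfloor\le P_t(X_i)\le\lceil P_t(y_i)\rceil\qquad\text{for all } i,t.$$

The constraint rows are the incidence vectors of two laminar families, so the matrix is totally unimodular [12, Chapter 41]. Write $y$ as a convex combination of integral solutions and sample $X$ accordingly.

Since $a_iX_i=\sum_t(b_t-b_{t+1})P_t(X_i)$, the value $A_i+a_iX_i$ always lies in $[z,z+\beta_i]$, where $z=A_i+\sum_t(b_t-b_{t+1})\lfloor P_t(y_i)\rfloor$. Its mean is $A_i+a_iy_i$. On this interval $f_i$ lies above its chord, so (3) gives the first claim. In the two-grade case, $z\in s_i\mathbb Z$ and $f_i$ is linear on the interval. $\square$

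**2.2. Nested plans.** In the rest of this section we fix a bidder and drop the index $i$.

**Definition 1.** A *plan* is a finite set of states $p$, each with a probability $\pi_p>0$, a large value $A_p\ge0$, and a demand $y^p\in[0,1]^S$. The *total* in state $p$ is $z_p=A_p+ay^p$. The plan has *mean demand* $\sum_p\pi_py^p$ and *value* $\sum_p\pi_pf(z_p)$. It is *nested* if

$$A_p\le A_q\quad\Longrightarrow\quad y^p\ge y^q\ \text{ and }\ z_p\le z_q.$$

In a nested plan we call a state with the least large value *state $0$*. It has the largest demand for every small item, and it has the smallest total.

**Proposition 2.** *Every plan can be made nested by changing only its demands, without changing the mean demand or decreasing the value.*

*Proof.* The choices of demands that have the given mean and at least the given value form a compact set. Over this set, minimize $Q_1=\sum_p\pi_pz_p^2$ and, subject to that, $Q_2=\sum_p\pi_p\|y^p\|^2$.

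A *transfer* of an amount $t$ of item $j$ from $p$ to $q$ lowers $y_j^p$ by $t/\pi_p$ and raises $y_j^q$ by $t/\pi_q$. It preserves the mean demand. If $y_j^p>y_j^q$, a sufficiently small transfer respects the bounds and decreases $Q_2$. When $a_j=0$, it changes no total. When $a_j>0$ and $z_p>z_q$, it decreases $Q_1$ and, by concavity, does not decrease the value. Hence

$$y_j^p>y_j^q\quad\Longrightarrow\quad a_j>0\ \text{ and }\ z_p\le z_q.\tag{4}$$

Let $A_p\le A_q$. If $z_p>z_q$, then $y_j^p>y_j^q$ for some $j$, contradicting (4). Thus $z_p\le z_q$.

Suppose that $y_j^q>y_j^p$ for some $j$. By (4), $a_j>0$ and $z_p=z_q$. Then $ay^p\ge ay^q$, so some item $l$ has $a_l>0$ and $y_l^p>y_l^q$. Transfer $t/a_j$ of item $j$ from $q$ to $p$, and $t/a_l$ of item $l$ from $p$ to $q$. For small $t>0$, this preserves all totals and decreases $Q_2$, a contradiction. $\square$

**2.3. A compact relaxation.** Suppose the large values are uniform, and let $L^+=\{j\in L:a_j=\ell\}$. Let $R$ be the set of $(x,w)\in[0,1]^N\times\mathbb R$ for which there are $\mu_k\ge0$ and $v_k\in\mathbb R^S$, $k=0,\dots,|L^+|$, satisfying

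$$\begin{gathered}\sum_k\mu_k=1,\qquad \sum_kk\mu_k=\sum_{j\in L^+}x_j,\qquad \sum_kv_k=x_S,\qquad 0\le v_k\le\mu_k\mathbf 1,\\ w\le\sum_k\mu_k f\big(k\ell+av_k/\mu_k\big).\end{gathered}\tag{5}$$

Terms with $\mu_k=0$ are read as zero. The set $R$ is convex and contains $F$, so it contains $\operatorname{conv}(F)$. If $f$ is piecewise linear, (5) can be written as a linear system of polynomial size.

**Proposition 3.** *Let $(x,w)\in R$, and write $\sum_{j\in L^+}x_j=k+r$ with $k$ an integer and $0\le r<1$. There is a nested plan with mean demand $x_S$ and value at least $w$ that has at most two states: large value $k\ell$ with probability $1-r$, and large value $(k+1)\ell$ with probability $r$.*

*Proof.* A solution of (5) describes a random pair $(K,Y)\in\mathbb Z_+\times[0,1]^S$ with mean $(k+r,x_S)$ and $\mathbb Ef(K\ell+aY)\ge w$. If $r=0$, one state suffices by Jensen's inequality.

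Otherwise the events $K\le k$ and $K\ge k+1$ both have positive probability. Let $(k_-,y_-)$ and $(k_+,y_+)$ be the conditional means of $(K,Y)$ on these events. Parametrize the segment between them as $(t,y(t))$, $k_-\le t\le k_+$. Then $y(k+r)=x_S$, and $g(t)=f(t\ell+ay(t))$ is concave.

By Jensen's inequality, $w$ is at most the value at $k+r$ of the chord of $g$ over $[k_-,k_+]$. Since $[k,k+1]\subseteq[k_-,k_+]$, concavity gives $w\le(1-r)g(k)+rg(k+1)$. Take the demands $y(k)$ and $y(k+1)$, and apply Proposition 2. $\square$

## 3. BOUNDING EXCESS DEMAND

If all bidders follow their plans, the demand for a small item is within its supply only on average. In this section we bound the expected excess.

**3.1. Independent demands.**

**Proposition 4.** *Let $Y_1,\dots,Y_n$ be independent random variables with $0\le Y_i\le m_i\le1$ and $\sum_i\mathbb EY_i\le u$, where $u\ge1$. Then*

$$\mathbb E\Big(\sum_iY_i-u\Big)^+\le\delta\sum_im_i.\tag{6}$$

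*Proof.* Dividing by $u$, we may assume $u=1$. Put $m=\sum_im_i$. The claim is trivial if $m\le1$, so let $m>1$.

Whenever $m_i+m_k\le1$ for distinct $i,k$, replace $Y_i$ and $Y_k$ by their sum, with the bound $m_i+m_k$. This changes neither side of (6). We may therefore assume that $n\ge2$ and

$$m_i+m_k>1\qquad(i\ne k).\tag{7}$$

In particular, every $m_i$ is positive and $m>n/2$.

Replace each $Y_i$ by an independent variable that equals $m_i$ with probability $q_i=\mathbb EY_i/m_i$ and is zero otherwise. By convexity, the left side of (6) does not decrease. Then raise the probabilities until $\sum_im_iq_i=1$, which is possible because $m>1$.

Let $D=\sum_iY_i$ and $\Delta=\mathbb E(D-1)^+$. Since $\mathbb ED=1$,

$$\Delta=\mathbb E(1-D)^+=\tfrac12\mathbb E|D-1|.$$

We have $(1-D)^+\le\prod_i(1-Y_i)$. Independence and the arithmetic-geometric mean inequality give

$$\Delta\le\prod_i(1-m_iq_i)\le(1-1/n)^n.\tag{8}$$

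Because $\delta>0.17$, the bound (8) settles the following cases.

| Case | Bound (8) is at most | $\delta m$ exceeds |
|---|---|---|
| $n\ge5$ | $0.368$ | $0.425$ |
| $n=4$ | $0.317$ | $0.340$ |
| $n=3,\ m\ge7/4$ | $0.2963$ | $0.2975$ |
| $n=2,\ m\ge3/2$ | $0.250$ | $0.255$ |

Suppose $n=3$ and $m<7/4$. By (7), each $m_i<m-1<3m/7$. Hence $\operatorname{Var}D\le\frac14\sum_im_i^2\le\frac3{28}m^2$, and

$$\Delta\le\tfrac12\sqrt{\operatorname{Var}D}\le m\sqrt{3/112}<0.17m.$$

Finally, suppose $n=2$ and $t=m-1<1/2$. Then $\Delta=tq_1q_2$. Put $p_i=1-q_i$, indexed so that $p_1\ge p_2$, and note that $m_1p_1+m_2p_2=t$.

*Claim.* $q_1q_2\le1-t$.

This is immediate if $p_1\ge t$. Otherwise $p_1<t<1-t$, and

$$1-t-q_1q_2=(1-m_1)p_1+(1-m_2)p_2-p_1p_2\ge p_2(1-t-p_1)\ge0.$$

The claim gives

$$\Delta\le t(1-t)=\delta(1+t)-\big(t-\sqrt2+1\big)^2\le\delta m.\qquad\square$$

The constant is sharp. Equality holds for $u=1$ when $Y_1=m_1=\sqrt2-1$, $m_2=1$, and $Y_2$ is a 0-1 variable with mean $2-\sqrt2$.

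**3.2. Demands determined by a matching.** Bidders who compete for large items cannot choose their states independently. We use the dependent rounding of Gandhi et al. [6], analyzed by the convexity argument of pipage rounding [1, 3].

**Proposition 5.** *Let $x\in[0,1]^{M\times L}$ be feasible, with $\sum_jx_{ij}=k_i+r_i$, $k_i$ an integer, and $0\le r_i<1$. One can sample in polynomial time a feasible $X\in\{0,1\}^{M\times L}$ with the following properties.*

1. *Each $Z_i=\sum_jX_{ij}-k_i$ is a 0-1 variable with mean $r_i$.*
2. *Let $Z_i'$ be independent 0-1 variables with means $r_i$. For every $d\in\mathbb R$ and $c\in\mathbb R_+^M$, we have $\mathbb E(d-cZ)^+\le\mathbb E(d-cZ')^+$.*

*Proof.* Consider the bipartite graph of fractional entries of $x$. Choose a cycle in it or, if there is none, a path joining two leaves. Let $e$ have alternating entries $\pm1$ on these edges and zeros elsewhere. Let $t_+,t_->0$ be maximal such that $x+t_+e$ and $x-t_-e$ have entries in $[0,1]$. Move to one of these two points, with probabilities chosen so that the mean is $x$. At least one more entry becomes integral. Repeat until all entries are integral.

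A row or column sum changes only at an end of a path. Such a vertex has exactly one fractional entry, so its sum stays between the same two consecutive integers. Thus feasibility is preserved, and $\zeta_i=\sum_jx_{ij}-k_i$ stays in $[0,1]$ with constant expectation. This proves (1).

For (2), let $\Phi$ be the multilinear function on $[0,1]^M$ that agrees with $(d-c\zeta)^+$ on $\{0,1\}^M$. Since $t\mapsto t^+$ is convex and $c\ge0$, we have $\partial^2\Phi/\partial\zeta_i\partial\zeta_k\ge0$ for $i\ne k$.

A step changes at most two coordinates of $\zeta$. If it changes one, $\Phi$ is linear along the step. If it changes two, the path joins two bidders and has even length, so the direction is $\pm(e_i-e_k)$. The function $\Phi$ is concave in that direction. Hence $\mathbb E\Phi(\zeta)$ never increases. It starts at $\mathbb E(d-cZ')^+$ and ends at $\mathbb E(d-cZ)^+$. $\square$

## 4. ROUNDING THE CONVEX HULL FORMULATION

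**4.1. Sharing the small items.** Suppose each bidder $i$ has a nested plan of value $V_i$. Let the states be drawn jointly, each with the distribution of its plan. Write $A_i$, $Y_i$, and $z_i=A_i+a_iY_i$ for the random large value, demand, and total. Write $y_i^0$ and $z_i^0$ for the demand and total in state $0$.

Let $\sigma_i=f_i(z_i)/z_i$, with $\sigma_i=0$ if $z_i=0$. Concavity and $f_i(0)\ge0$ give

$$f_i(z_i-\Lambda)\ge f_i(z_i)-\sigma_i\Lambda\qquad(0\le\Lambda\le z_i).\tag{9}$$

**Proposition 6.** *Suppose that*

$$\mathbb E\Big(\sum_{i\in I}Y_{ij}-u_j\Big)^+\le\delta\sum_{i\in I}y_{ij}^0\qquad(I\subseteq M,\ j\in S).\tag{10}$$

*Then there is a feasible $\hat y$, determined by the states, such that $0\le\hat y\le Y$ and*

$$\mathbb E\sum_i\sigma_i\,a_i(Y_i-\hat y_i)\le\delta\sum_iV_i.$$

*Proof.* Let $\sigma_i^0$ be the value of $\sigma_i$ in state $0$, and put $c_{ij}=\sigma_i^0a_{ij}$. Fix $j\in S$, and index the bidders so that $c_{1j}\ge\dots\ge c_{nj}\ge c_{n+1,j}=0$. Serve the demands $Y_{ij}$ in this order until the supply is exhausted, and let $\hat y_{ij}$ be the amount received. For every $t$,

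$$\sum_{i\le t}(Y_{ij}-\hat y_{ij})=\Big(\sum_{i\le t}Y_{ij}-u_j\Big)^+.$$

Multiply by $c_{tj}-c_{t+1,j}$, sum over $t$, and apply (10). This gives

$$\mathbb E\sum_ic_{ij}(Y_{ij}-\hat y_{ij})\le\delta\sum_ic_{ij}y_{ij}^0.\tag{11}$$

If $z_i^0>0$, then $z_i\ge z_i^0$ implies $\sigma_i\le\sigma_i^0$. If $z_i^0=0$, then $Y_i\le y_i^0$ implies $a_iY_i=0$. In either case,

$$\sigma_i\,a_i(Y_i-\hat y_i)\le\sum_jc_{ij}(Y_{ij}-\hat y_{ij}).$$

Moreover, since state $0$ has the smallest total,

$$\sum_jc_{ij}y_{ij}^0=\sigma_i^0\,a_iy_i^0\le f_i(z_i^0)\le V_i.$$

Summing (11) over $j$ completes the proof. $\square$

**4.2. Uniform large values.** Let $z_R$ be the optimal value of (2) when each $\operatorname{conv}(F_i)$ is replaced by the set $R_i$ of Section 2.3. Then $z_R\ge z_H$.

---

**Algorithm 1** Round($L,S$)

1. Find a solution $(x,w)$ of value $z_R$. Set $x_{ij}=0$ whenever $j\in L$ and $a_{ij}=0$.
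2. Assign the large items by Proposition 5. Let $A_i$ be the value received by bidder $i$.
3. Find a feasible $y\in[0,1]^{M\times S}$ maximizing $\sum_if_i(A_i+a_iy_i)$.
4. Assign the small items by applying Proposition 1 to $y$.

---

**Theorem 1.** *For every instance with uniform large values and granularity $\varepsilon$,*

$$z^*\ge(2\sqrt2-2)(1-\varepsilon)\,z_R\ge(2\sqrt2-2)(1-\varepsilon)\,z_H.$$

*For every two-grade instance,*

$$z^*\ge(2\sqrt2-2)\,z_R\ge(2\sqrt2-2)\,z_H.$$

*Algorithm 1 attains these bounds in expectation. It runs in polynomial time when the data are rational and the utilities are given explicitly as piecewise linear functions.*

*Proof.* Proposition 3 gives each bidder a nested plan of value $V_i\ge w_i$, with large values $k_i\ell_i$ and $(k_i+1)\ell_i$ and demands $y_i^0\ge y_i^1$. If the plan has only one state, put $y_i^1=y_i^0$.

By Proposition 5, Step 2 gives $A_i=(k_i+Z_i)\ell_i$, and the state $Z_i$ has the distribution required by the plan. The corresponding demands are

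$$Y_{ij}=y_{ij}^0-(y_{ij}^0-y_{ij}^1)Z_i,\qquad \mathbb EY_{ij}=x_{ij}.$$

The coefficients $y_{ij}^0-y_{ij}^1$ are nonnegative. By Proposition 5(2), the left side of (10) is therefore at most its value for independent states. Proposition 4, with $m_i=y_{ij}^0$, now gives (10).

Let $\hat y$ be as in Proposition 6. It is feasible in Step 3, so (9) yields

$$\begin{aligned}\mathbb E\sum_if_i(A_i+a_iy_i)&\ge\mathbb E\sum_if_i(A_i+a_i\hat y_i)\\&\ge\sum_iV_i-\mathbb E\sum_i\sigma_i\,a_i(Y_i-\hat y_i)\\&\ge\alpha\sum_iV_i\ \ge\ \alpha z_R.\end{aligned}$$

Step 4 retains a fraction $1-\varepsilon$ of this value. In the two-grade case $A_i\in s_i\mathbb Z$, so it retains all of it.

For piecewise linear utilities, Steps 1 and 3 are linear programs of polynomial size. The interpolation in Section 2.1 adds at most one piece per breakpoint. The plans are used only in the analysis and need not be computed. $\square$

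For example, consider budgeted allocation in which every nonzero bid on $L$ exhausts the bidder's budget, and every bid on $S$ is at most a fraction $\beta$ of it. Truncating bids at the budgets makes the large values uniform, so the ratio is $\alpha(1-\beta/4)$.

**4.3. Arbitrary large values.** The large values need not be uniform if the large items are plentiful.

**Theorem 2.** *If an instance has granularity $\varepsilon$ and $u_j\ge u\ge6$ for every $j\in L$, then*

$$z^*\ge\Big(2\sqrt2-2-\frac{2}{\sqrt u}\Big)(1-\varepsilon)\,z_H.$$

*Proof.* Let $(x,w)$ be feasible for (2). For each $i$ there is a random set with marginals $x_i$ and expected utility at least $w_i$. Form a plan whose states are the possible intersections $T$ of this set with $L$. The large value in state $T$ is $\sum_{j\in T}a_{ij}$, and the demand is the vector of conditional marginals on $S$. By Jensen's inequality and Proposition 2, we may take this plan to be nested, with value $V_i\ge w_i$.

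Draw the states $T_i$ independently. Proposition 4 gives (10); let $\hat y$ be as in Proposition 6. Bidder $i$ requests the large items in $T_i$. If item $j$ receives more than $u_j$ requests, grant a uniformly random subset of $u_j$ of them.

Condition on a state $T_i$ containing $j$, and let $Q$ be the number of other requests for $j$. Then $\operatorname{Var}Q\le\mathbb EQ\le u_j$. The probability that the request of $i$ is refused is

$$\mathbb E\frac{(Q+1-u_j)^+}{Q+1}\le\frac{1+\mathbb E(Q-\mathbb EQ)^+}{u_j}\le\frac1{u_j}+\frac1{2\sqrt{u_j}}\le\frac2{\sqrt u}.$$

Let $\Lambda_i$ be the total value of the refused requests of bidder $i$. Since $\sigma_i$ is determined by $T_i$,

$$\mathbb E\,\sigma_i\Lambda_i\le\frac2{\sqrt u}\,\mathbb E\,\sigma_iA_i\le\frac2{\sqrt u}V_i.$$

Applying (9) with $\Lambda=\Lambda_i+a_i(Y_i-\hat y_i)$ gives

$$\mathbb E\sum_if_i(A_i-\Lambda_i+a_i\hat y_i)\ge\Big(\alpha-\frac2{\sqrt u}\Big)\sum_iV_i.$$

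Finally, round $\hat y$ by Proposition 1. $\square$

**Corollary 1.** *Under the assumptions of Theorem 1 or Theorem 2, let $\gamma$ be the corresponding ratio. For every feasible solution $(x,w)$ of (2), there is a lottery over allocations that gives each bidder $i$ expected utility at least $\gamma w_i$.*

*Proof.* The proofs apply to every feasible $(x,w)$. They remain valid when $f_i$ and $w_i$ are multiplied by any $\theta_i\ge0$. Thus for every $\theta\ge0$, some allocation $(T_i)$ satisfies $\sum_i\theta_i(h_i(T_i)-\gamma w_i)\ge0$. The minimax theorem gives the lottery. $\square$

## 5. STRENGTH OF THE FORMULATIONS

**5.1. The convex hull formulation.** The following construction is due to Kalaitzis et al. We repeat it to verify that it satisfies our assumptions.

**Proposition 7.** [8] *For all integers $0<p<q$, there is a two-grade budgeted instance with unit supplies and $z^*/z_H\le(q^2+p^2)/(q^2+pq)$.*

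*Proof.* There are $q$ groups. Each has one bidder with budget $q$, one bidder with budget $p$, and $q$ small items of value $1$ to these two bidders only. There are also $p$ large items, each of value $q$ to every bidder with budget $q$.

In a fractional solution, a bidder with budget $q$ takes a uniformly random large item with probability $p/q$, and otherwise takes all small items of his group. A bidder with budget $p$ takes a uniformly random set of $p$ small items of his group. Every item is used once on average, so $z_H\ge q(q+p)$.

In an allocation, at most $p$ groups receive a large item, and each of them has utility at most $q+p$. Every other group has utility at most $q$. Hence $z^*\le q^2+p^2$. $\square$

**Corollary 2.** *The integrality gap of (2) on two-grade instances is exactly $2\sqrt2-2$. This remains true if the utilities are required to be budget-additive, or to be strictly concave, increasing, and differentiable. The constant in Theorems 1 and 2 is also best possible as $\varepsilon\to0$ and $u\to\infty$.*

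*Proof.* Theorem 1 gives the lower bound. The ratio in Proposition 7 tends to $2\sqrt2-2$ as $p/q\to\sqrt2-1$. These instances have granularity $1/(4p)$. Their large items may be merged into one item with supply $p$ without affecting either estimate. Finally, on a bounded interval, a budget function is a uniform limit of nonnegative, strictly concave, increasing, differentiable functions. Both $z^*$ and $z_H$ are continuous under such limits. $\square$

**5.2. The submodular formulation.** For one bidder, let $\rho_j(T)=h(T\cup j)-h(T)$. The submodular inequalities of [11] are, for $T\subseteq N$,

$$w\le h(T)-\sum_{j\in T}\rho_j(N\setminus j)(1-x_j)+\sum_{j\notin T}\rho_j(T)x_j,\tag{12}$$

$$w\le h(T)-\sum_{j\in T}\rho_j(T\setminus j)(1-x_j)+\sum_{j\notin T}\rho_j(\emptyset)x_j.\tag{13}$$

When a large item exhausts a budget, these inequalities already suffice for our guarantee.

**Proposition 8.** *Let $f(z)=\min\{z,B\}$ and $a_j\in\{0,B\}$ for $j\in L$. Every $(x,w)\in[0,1]^N\times\mathbb R$ satisfying (12) belongs to $R$.*

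*Proof.* Taking $T=N$ gives $w\le B$. Let $r=\sum_{j\in L^+}x_j$. If $r\ge1$, choose $K\in\{\lfloor r\rfloor,\lceil r\rceil\}$ with mean $r$, and take the demand $x_S$ in each state. This has value $B$.

If $r<1$, use $K=0$ with probability $1-r$ and demand $y_j^0=\min\{1,x_j/(1-r)\}$. For $r>0$, use $K=1$ with demand $y^1=(x_S-(1-r)y^0)/r\in[0,1]^S$. The value is $rB+(1-r)\min\{B,ay^0\}$, which equals $B$ if $ay^0\ge B$.

Otherwise let $T=\{j\in S:x_j>1-r\}$. Then $h(T)=\sum_{j\in T}a_j<B$, and (12) gives

$$w\le h(T)+r\big(B-h(T)\big)+\sum_{j\in S\setminus T}a_jx_j=rB+(1-r)\,ay^0.\qquad\square$$

Consider budgeted instances of this type whose small bids are at most a fraction $\beta>0$ of the budgets. By Theorem 1 and Propositions 7 and 8, the gap of the submodular formulation on this class lies between $\alpha(1-\beta/4)$ and $\alpha$. The same holds for every strengthening by inequalities valid for the sets $F_i$. For smooth utilities, in contrast, strengthening is needed.

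**Proposition 9.** *With the exponential utility, the formulation given by (12) and (13) has integrality gap at most $1-1/e$, even if all items and all bidders are identical.*

*Proof.* Take $m$ bidders with $f(z)=1-e^{-z}$, and $m^2$ items of value $1/m$ and unit supply. By concavity, $z^*=m(1-1/e)$. Set $x_{ij}=1/m$, and put $z=|T|/m$ and $\eta=m(1-e^{-1/m})$.

The right side of (12) is at least

$$1-e^{-z}-me^{1-m}+\eta e^{-z}(1-z/m)\ge\eta-\frac1m-me^{1-m}.$$

In (13), the sum $\sum_{j\in T}\rho_j(T\setminus j)$ is at most $\min\{h(T),ze^{1-z}\}$. The right side of (13) is therefore at least $\eta(1-1/\sqrt m)$ when $z\le\sqrt m$, and at least $1-e^{-z}-ze^{1-z}$ when $z>\sqrt m$. All these bounds tend to $1$, so $w_i=1-o(1)$ is feasible as $m\to\infty$. $\square$

## 6. CONCLUDING REMARKS

On two-grade instances, convexifying each utility separately guarantees exactly the fraction $2\sqrt2-2$ of the relaxation value. The compact relaxation (5) already attains this fraction, and a better guarantee requires inequalities that involve several bidders. If the small items are divisible, Proposition 1 is not needed, and both theorems hold without the factor $1-\varepsilon$.

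Our proofs do not cover all instances, for two reasons. When scarce large items have different values to the same bidder, a cycle step in Proposition 5 can make the bidders' demands positively correlated. When an item is large for one bidder and small for another, the two rounding stages interfere. Whether the gap is still $2\sqrt2-2$ in these cases is open.
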